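# STRONG CONVERGENCE WITHOUT VISCOSITY FOR FINITE FAMILIES OF LINEAR EQUILIBRIUM PROBLEMS: AN EXACT CONDITION ON THE WEIGHTS, WITH APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the viscosity term can be removed from the line search method of Chugh, Batra, Kumar and Rehman, which uses weights to merge the cuts of $N$ equilibrium problems into one. We consider unconstrained problems given by bounded linear monotone operators on a real Hilbert space. The weights lie within $\varepsilon_n$ of a fixed positive probability vector, where $\{\varepsilon_n\}$ is nonincreasing. For each $N\ge3$, the method without viscosity and inertia converges strongly for all such problems and weights if and only if
$$\sum_{n=1}^\infty\Big(\frac{\log\log(1/\varepsilon_n)}{n}\Big)^2=\infty .$$
Thus $\varepsilon_n=\exp(-\exp(n^\nu))$ guarantees strong convergence exactly when $\nu\ge1/2$. The condition is sufficient for every $N$. For $N=2$, we show that strong convergence can fail with $\varepsilon_n=n^{-\nu}$ for any $\nu<1/2$. The same failure occurs for convex combinations of two linear firmly nonexpansive mappings, and there the exponent $1/2$ cannot be increased.

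**Keywords.** Line search technique, Equilibrium problem, Linear monotone operator, Variable weights, Weak and strong convergence.

**2020 Mathematics Subject Classification.** 47H05, 47H09, 47J25, 65K15.

## 1. Introduction

Equilibrium problems (EP) give a common language for variational inequalities, minimization and fixed point problems. Given a closed convex subset $Q$ of a real Hilbert space $H$ and bifunctions $h_1,\dots,h_N$, a finite family of EP asks for a point $y'\in Q$ with
$$h_j(y',y)\ge0\quad\text{for all }y\in Q\text{ and }1\le j\le N. \tag{1.1}$$
When no Lipschitz constant is known, an Armijo line search can produce a hyperplane separating the current point from the solutions, as in Iusem and Svaiter [2]. Chugh, Batra, Kumar and Rehman [1] apply such a search to each $h_j$. They add the resulting affine inequalities with weights $\alpha_n^j$ and project onto the single half space so obtained. This step is related to the extrapolated and surrogate projections of Pierra [3] and Kiwiel [4]. They then average a finite family of demicontractive mappings, again with variable weights, and add a viscosity term to obtain strong convergence.

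For nonlinear problems, the need for a device such as viscosity is well documented. Genel and Lindenstrauss [5], Güler [6] and Hundal [7] constructed iterations that converge weakly but not strongly; see Bauschke and Tung [8] for a recent example.

On the other hand, linear problems usually need no such device. Baillon, Bruck and Reich [9] proved that the powers of a linear averaged mapping converge strongly. Bauschke and Gao [10] extended this to variable relaxations of one linear mapping, and line search accelerations of one mapping are studied in [11]. For several orthogonal projections, Sakai [12] proved strong convergence under every quasi-periodic order. The counterexamples of Paszkiewicz, Kopecká and Müller [13, 14] must therefore leave a projection unused for longer and longer periods. In the method of [1], every operator is used at every step. One may thus expect the viscosity term to be superfluous for linear problems, at least when the weights converge.

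In this paper, we show that this expectation is false and find how fast the weights must converge for it to become true. We take $Q=H$ and $h_j(x,y)=\langle A_jx,y-x\rangle$, with $A_j$ bounded, linear and monotone. The weights stay within a nonincreasing distance $\varepsilon_n$ of a positive probability vector. Our results are the following.

1. If $\sum_n n^{-2}(\log\log(1/\varepsilon_n))^2=\infty$, the method without viscosity and inertia converges strongly (Theorem 3.5).
2. If this series converges and $N\ge3$, there are operators and weights for which the iterates converge weakly to the unique solution but keep almost all of their initial distance from it (Theorem 3.7).
3. On these examples, with the zero contraction, the error of the viscosity method equals the product of the viscosity factors, up to a factor arbitrarily close to one (Theorem 4.1).
4. Strong convergence can fail for $N=2$ as well. It can also fail in the fixed point step of [1], with two linear mappings, and there the critical power of $n$ is $1/2$ (Theorems 4.3 and 4.4).

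## 2. Preliminaries

In this section, we collect the definitions and auxiliary facts needed later. All linear operators are bounded.

**Definition 2.1.** A linear operator $A:H\to H$ is called

(i) monotone if $\langle Ax,x\rangle\ge0$ for all $x$;

(ii) strictly monotone if $\langle Ax,x\rangle>0$ for all $x\ne0$;

(iii) firmly nonexpansive if $\|Ax\|^2+\|x-Ax\|^2\le\|x\|^2$ for all $x$.

**Lemma 2.2.** *If $A$ is linear and monotone, then $\|A^*x\|\le\|Ax\|+2\sqrt{\|A\|\langle Ax,x\rangle}$. In particular, $\ker A\subset\ker A^*$.*

*Proof.* The operator $P=A+A^*$ is positive, so $\|Px\|^2\le\|P\|\langle Px,x\rangle\le4\|A\|\langle Ax,x\rangle$. □

**Lemma 2.3.** *Let $B$ be linear with $\langle Bx,x\rangle\ge c\|Bx\|^2$ for some $c>0$. Let $\lambda_1,\dots,\lambda_p>0$ have sum $T$, and put $R=\prod_{i=1}^p(I+\lambda_iB)^{-1}$. Then*
$$\|R\|\le1,\qquad\|x-Rx\|\le T\|Bx\|,\qquad\|BRx\|^2\le\frac{\|x\|^2}{2cT}.$$

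*Proof.* The resolvents are nonexpansive and commute with $B$. Put $y_0=x$ and $y_i=(I+\lambda_iB)^{-1}y_{i-1}$. Then $\|By_i\|$ is nonincreasing and $y_{i-1}-y_i=\lambda_iBy_i$, which gives the second estimate. Summing $\|y_{i-1}\|^2-\|y_i\|^2\ge2c\lambda_i\|By_i\|^2$ gives the third. □

**Lemma 2.4** (Hardy's inequality [15]). *If $a_n\ge0$, then $\sum_n\big(\frac1n\sum_{i=1}^na_i\big)^2\le4\sum_na_n^2$.*

**Lemma 2.5** ([9]; see also [10, Fact 1.2]). *If $S$ is linear and firmly nonexpansive, then $S^nx\to P_{\operatorname{Fix}S}\,x$ strongly for every $x$.*

**Lemma 2.6.** *Let $\{\psi_n\}$ be positive and nondecreasing, with $\sum_n(\psi_n/n)^2<\infty$. Then there are $K_0$ and positive integers $L_k\le k^2$, $k\ge K_0$, such that $\sum_k1/L_k<\infty$ and*
$$\psi_n\le k/3\quad\text{whenever }n\le L_{K_0}+\dots+L_k.$$

*Proof.* Let $m_i=\#\{n:\psi_n\le2^i\}$, possibly infinite. We have
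$$\sum_{i\ge0}\frac{4^i}{m_i+1}\le\sum_{i\ge0}4^i\sum_{n>m_i}\frac1{n^2}\le\frac43\sum_n\frac{\psi_n^2}{n^2}<\infty .$$
For large $i$ we have $m_i\ge1$. For these $i$, put $M_i=\min\{4^i,\ \inf_{p\ge i}m_p/(6\cdot2^p)\}$. Since $1/M_i\le4^{-i}+6\sum_{p\ge i}2^p/m_p$, summation over these indices gives
$$\sum_i\frac{2^i}{M_i}\le2+12\sum_p\frac{4^p}{m_p}<\infty.$$
Choose $i_0$ such that $M_i\ge1$ for $i\ge i_0$. Put $K_0=3\cdot2^{i_0}$, and $L_k=\lfloor M_i\rfloor$ for $3\cdot2^i\le k<3\cdot2^{i+1}$. Then $M_i/2\le L_k\le k^2$, so $\sum1/L_k<\infty$. For such $k$,
$$L_{K_0}+\dots+L_k\le\sum_{p\le i}3\cdot2^p\,\frac{m_i}{6\cdot2^i}\le m_i .$$
Finally, $n\le m_i$ implies $\psi_n\le2^i\le k/3$. □

**Assumption 1.** *$Q=H$ and $h_j(x,y)=\langle A_jx,y-x\rangle$, where $A_1,\dots,A_N$ are linear and monotone.*

These bifunctions are continuous and monotone, and they satisfy Assumption 1 of [1]. The solution set of (1.1) is $\Gamma=\bigcap_j\ker A_j$.

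**Assumption 2.** *The sequence $\{\varepsilon_n\}\subset(0,1/e)$ is nonincreasing. We write $\psi_n=\log\log(1/\varepsilon_n)$.*

## 3. Main Results

In this section, we state the method without viscosity, prove the convergence theorem, and then construct the matching examples.

**Algorithm 3.1.** Take $\rho,\phi_1\in(0,1)$ and $\kappa_n^j\in[\kappa,\bar\kappa]\subset(0,\infty)$. Take weights $\alpha_n^j>0$ with $\sum_j\alpha_n^j=1$, and a point $x_1\in H$.

*Step 1:* For each $j$, compute
$$u_n^j=\operatorname*{argmin}_{y\in H}\Big\{\frac1{2\kappa_n^j}\|y-x_n\|^2+h_j(x_n,y)\Big\}.$$

*Step 2:* For each $j$, let $v_n^j=(1-\rho^i)x_n+\rho^iu_n^j$, where $i$ is the least positive integer for which
$$-h_j(v_n^j,u_n^j)\ge\frac{\phi_1}{2\kappa_n^j}\|x_n-u_n^j\|^2.$$

*Step 3:* Put $x_{n+1}=P_{E_n}x_n$, where
$$E_n=\Big\{y\in H:\sum_{j=1}^N\alpha_n^j\langle A_jv_n^j,\,y-v_n^j\rangle\le0\Big\}.$$

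**Remark 3.2.** This is Algorithm 3.1 of [1] with $\gamma_n=\theta_n^1=0$ and $S_k=I$. We omit the instruction to skip Step 3 when some $A_jv_n^j$ vanishes, since it would freeze the iteration at a solution of only one problem. That instruction is never triggered in the examples of Theorems 3.7 and 4.3. All proofs also apply if Step 2 uses one common exponent for all $j$.

Under Assumption 1, $u_n^j=x_n-\kappa_n^jA_jx_n$ and $v_n^j=x_n-s_n^jA_jx_n$, where $s_n^j=\rho^i\kappa_n^j$. The line search test reads
$$(1-\rho^i)\langle A_jv_n^j,A_jx_n\rangle\ge\frac{\phi_1}2\|A_jx_n\|^2. \tag{3.1}$$
It holds whenever $(1-\rho^i)(1-\rho^i\bar\kappa\|A_j\|)\ge\phi_1/2$. Hence the exponents are bounded and $\inf s_n^j>0$. Put
$$g_n=\sum_j\alpha_n^jA_jv_n^j,\qquad l_n=\sum_j\alpha_n^j\langle A_jv_n^j,x_n-v_n^j\rangle.$$
If $x_n\in\Gamma$, the sequence stays at $x_n$. Otherwise, (3.1) gives $\langle g_n,x_n\rangle\ge l_n>0$, and
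$$x_{n+1}=x_n-\lambda_ng_n,\qquad\lambda_n=l_n/\|g_n\|^2. \tag{3.2}$$

We use the positive operator $G$ and the seminorm $|\cdot|$ defined by
$$G=\sum_j\Big(A_j^*A_j+\tfrac12(A_j+A_j^*)\Big),\qquad|x|^2=\langle Gx,x\rangle.$$
Below, $c$ and $C$ denote positive constants that do not depend on iteration indices. By Lemma 2.2,
$$\|A_jx\|+\|A_j^*x\|\le C|x|. \tag{3.3}$$

**Lemma 3.3.** *Suppose that Assumption 1 holds and $\inf_{n,j}\alpha_n^j>0$. Put $d_n=\|x_n\|^2-\|x_{n+1}\|^2$. Whenever $x_n\notin\Gamma$,*
$$\lambda_n\ge c,\qquad d_n\ge\|x_{n+1}-x_n\|^2,\qquad d_n\ge c\lambda_n|x_n|^2. \tag{3.4}$$
*Moreover, $\{x_n\}$ converges weakly to $P_\Gamma x_1$.*

*Proof.* By (3.1), $l_n\ge c\sum_j\|A_jx_n\|^2$. Also $\|g_n\|^2\le C\sum_j\|A_jx_n\|^2$, so $\lambda_n\ge c$. Expanding (3.2), we obtain
$$d_n=\lambda_n\Big(l_n+2\sum_j\alpha_n^j\langle A_jv_n^j,v_n^j\rangle\Big),\qquad\lambda_nl_n=\|x_{n+1}-x_n\|^2.$$
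The quadratic form of $A_j$ is nonnegative, and therefore
$$\langle A_jx_n,x_n\rangle\le2\langle A_jv_n^j,v_n^j\rangle+C\|A_jx_n\|^2.$$
This proves (3.4). It follows that $\{x_n\}$ is bounded and $A_jx_n\to0$, so all weak cluster points lie in $\Gamma$. By Lemma 2.2, the range of each $A_j$ lies in $\Gamma^\perp$. Thus $x_n-x_1\in\Gamma^\perp$, and the only weak cluster point is $P_\Gamma x_1$. □

The step sizes $\lambda_n$ need not be bounded above. To handle this, we compare $\{x_n\}$ with products of resolvents of one fixed operator. Comparing explicit and implicit schemes is a classical technique; see [16].

Fix a probability vector $(\alpha^1,\dots,\alpha^N)$ with positive entries, and set
$$B=\sum_j(\alpha^jA_j+A_j^*A_j),\qquad R_{m,p}=\prod_{n=m}^{p-1}(I+\lambda_nB)^{-1},$$
$$T_n=3+\sum_{i<n}\lambda_i,\qquad\Delta_m=\sum_{n\ge m}d_n.$$
We have $\langle Bx,x\rangle\ge c|x|^2$ and $\|Bx\|\le C|x|$, so Lemma 2.3 applies to $B$.

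**Lemma 3.4.** *In the setting of Lemma 3.3, suppose that $\|x_1\|\le1$ and that no $x_n$ lies in $\Gamma$. Let $|\alpha_n^j-\alpha^j|\le\varepsilon_n$, with $\{\varepsilon_n\}$ as in Assumption 2. Then, for $p\ge m$,*
$$\|x_p-R_{m,p}x_m\|^2\le C\big(\Delta_m+\varepsilon_m\sqrt{T_p}\,\big). \tag{3.5}$$

*Proof.* Write $g_n=Bx_n+f_n$, so that
$$f_n=\sum_j\big((\alpha_n^j-\alpha^j)A_jx_n-\alpha_n^js_n^jA_j^2x_n-A_j^*A_jx_n\big).$$
By (3.3), for every $\xi\in H$,
$$|\langle f_n,\xi\rangle|\le C|x_n|\big(|\xi|+\varepsilon_n\|\xi\|\big).$$
Put $w_n=R_{m,n}x_m$ and $\xi_n=x_n-w_{n+1}$. Then $\|\xi_n\|\le2$ and $w_{n+1}-w_n=-\lambda_nBw_{n+1}$. Moreover,
$$x_{n+1}-w_{n+1}=\xi_n+(x_{n+1}-x_n),\qquad x_n-w_n=\xi_n+(w_{n+1}-w_n).$$
Subtracting the squared norms and using (3.4), we get
$$\begin{aligned}
\|x_{n+1}-w_{n+1}\|^2-\|x_n-w_n\|^2
&\le-2\lambda_n\langle B\xi_n+f_n,\xi_n\rangle+d_n\\
&\le\lambda_n\big(-c|\xi_n|^2+C|x_n||\xi_n|+C\varepsilon_n|x_n|\big)+d_n\\
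&\le Cd_n+C\varepsilon_m\lambda_n|x_n|.
\end{aligned}$$
Sum over $m\le n<p$. By the Cauchy–Schwarz inequality and (3.4), $\sum_{n<p}\lambda_n|x_n|\le C\sqrt{T_p}$. This gives (3.5). □

**Theorem 3.5.** *Let $N\ge1$ and let Assumptions 1 and 2 hold. Suppose that*

(i) *$|\alpha_n^j-\alpha^j|\le\varepsilon_n$ for all $n$ and $j$, where $(\alpha^j)$ is a probability vector with positive entries;*

(ii) *$\sum_{n=1}^\infty(\psi_n/n)^2=\infty$.*

*Then the sequence generated by Algorithm 3.1 converges strongly to $P_\Gamma x_1$.*

*Proof.* Condition (ii) forces $\varepsilon_n\to0$, so $\inf\alpha_n^j>0$. The algorithm commutes with translations by elements of $\Gamma$ and with positive scalings. The subspace $\Gamma^\perp$ is invariant under every $A_j$. We may therefore assume that $\Gamma=\{0\}$ and $\|x_1\|\le1$. Then $G$ is injective.

Suppose, for a contradiction, that $\|x_n\|\downarrow r>0$. Note that $T_n\to\infty$ and $\Delta_n\to0$.

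*Step 1: $T_{n+1}\le T_n^2$ for all large $n$.*

Let $\Pi_\eta$ be the spectral projection of $G$ for the interval $[0,\eta^2]$. Then
$$|\Pi_\eta\xi|\le\eta\|\xi\|,\qquad\|\xi-\Pi_\eta\xi\|\le|\xi|/\eta, \tag{3.6}$$
and $\Pi_\eta x_1\to0$ as $\eta\to0$. By (3.3), $\|\Pi_\eta A_j\|=\|A_j^*\Pi_\eta\|\le C\eta$. Since the $v_n^j$ are bounded, there is a constant $C_1$ with $\|\Pi_\eta g_n\|\le C_1\eta$. Hence
$$\|\Pi_\eta x_n\|\le\|\Pi_\eta x_1\|+C_1\eta T_n.$$
With $\eta_n=r/(8C_1T_n)$, this yields
$$\|\Pi_{\eta_n}x_n\|\le r/4\quad\text{for all large }n. \tag{3.7}$$
By (3.6), $|x_n|\ge3r\eta_n/4$. So (3.4) gives $\lambda_n\le Cd_nT_n^2$. The claim follows because $d_n\to0$ and $T_n\ge3$.

*Step 2: the iterates move a fixed distance each time $T_n$ is squared.*

Let $m$ be large, and let $p=p(m)$ be the first index with $T_p\ge T_m^2$. Step 1 gives $T_p\le T_m^4$. By (3.4), some $n=n(m)\in[m,p)$ satisfies
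$$|x_n|^2\le\frac{C\Delta_m}{T_m^2-T_m}.$$
By (3.6), $\|x_n-\Pi_{\eta_m}x_n\|\le C\sqrt{\Delta_m}\le r/4$. Thus $\|\Pi_{\eta_m}x_n\|\ge3r/4$. Comparing with (3.7) at the index $m$, we find
$$\|x_{n(m)}-x_m\|\ge r/2,\qquad T_{n(m)}<T_m^2. \tag{3.8}$$
Put $\Lambda_m=\sum_{i<m}\|x_{i+1}-x_i\|$. In passing from $m$ to $p(m)$, the quantity $\Lambda_m$ increases by at least $r/2$, while $\log\log T_m$ increases by at most $\log4$. Iterating the map $p$, and using that both sequences are nondecreasing, we obtain
$$\log\log T_m\le C(1+\Lambda_m)\quad\text{for all }m. \tag{3.9}$$

*Step 3: $\varepsilon_m>T_m^{-6}$ for all large $m$.*

Suppose that $\varepsilon_m\le T_m^{-6}$ for infinitely many $m$, and take all limits along these indices. Let $n=n(m)$, and let $q$ be the first index with $T_q\ge T_m^5$. Then $q>n$, and $T_q\le T_m^{10}$ by Step 1. Hence $\varepsilon_m\sqrt{T_q}\to0$. Put $R=R_{m,n}$ and $R'=R_{n,q}$. Lemma 3.4 gives
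$$\|x_n-Rx_m\|\to0,\qquad\|x_q-R'Rx_m\|\to0. \tag{3.10}$$
The operators $R$ and $R'$ commute and have norm at most one. So $\|Rx_m\|$ and $\|R'x_m\|$ lie between $\|R'Rx_m\|$ and $\|x_m\|$, and all four numbers tend to $r$.

Let $\xi=x_m-Rx_m$. The quadratic form $y\mapsto\|y\|^2-\|R'y\|^2$ is nonnegative, and therefore
$$\|\xi\|^2-\|R'\xi\|^2\le2\big(\|x_m\|^2-\|R'x_m\|^2\big)+2\big(\|Rx_m\|^2-\|R'Rx_m\|^2\big)\to0.$$
On the other hand, Lemma 2.3 gives
$$\|R'\xi\|=\|(I-R)R'x_m\|\le(T_n-T_m)\|BR'x_m\|\le\frac{CT_m^2}{\sqrt{T_m^5-T_m^2}}\to0.$$
Thus $\|\xi\|\to0$. By (3.10), $\|x_n-x_m\|\to0$, which contradicts (3.8).

*Step 4: conclusion.*

Step 3 and (3.9) show that $\psi_m\le C(1+\Lambda_m)$. By Lemma 2.4 and (3.4),
$$\sum_m(\Lambda_m/m)^2\le4\sum_md_m<\infty.$$
Hence $\sum(\psi_m/m)^2<\infty$, contrary to (ii). □

We now turn to the examples. As in [7, 13, 14], a vector is carried along an orthonormal sequence by quarter turns that cost little norm. Here the turns must be produced by very small changes of the weights, with the step sizes dictated by the algorithm.

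Fix $b\in(1,2)$ and a large integer $K$. Let $H=\ell^2$ have the orthonormal basis $\{e_k\}_{k\ge K}$, and write $x(k)=\langle x,e_k\rangle$. Put
$$\omega_k=\exp(-b^k),\qquad\delta_k=64\,\omega_{k-1}^2,\qquad De_k=\delta_ke_k,$$
$$W_kx=x(k)e_{k+1}-x(k+1)e_k.$$
Thus $W_k$ acts as a quarter turn of the plane $V_k=\operatorname{span}\{e_k,e_{k+1}\}$. We call an operator *admissible* if it has the form
$$D+\sum_{k\ge K}c_k\omega_kW_k,\qquad|c_k|\le1.$$

**Lemma 3.6.** *Fix $\rho,\phi_1\in(0,1)$ and $\kappa>0$. The following holds for all sufficiently large $K$. Every admissible $B_j$ satisfies*
$$\|B_jx\|^2\le\tfrac14\langle Dx,x\rangle=\tfrac14\langle B_jx,x\rangle. \tag{3.11}$$
*Given admissible $B_1,\dots,B_N$, there are strictly monotone linear operators $A_1,\dots,A_N$ with the following property. With $\kappa_n^j=\kappa$ and any weights $\beta^j$, one step of Algorithm 3.1 from $x\ne0$ gives*
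$$x^+=x-\mu\bar Bx,\qquad\bar B=\sum_j\beta^jB_j, \tag{3.12}$$
*where $\mu$ depends continuously on the weights and*
$$\tfrac34\sum_j\beta^j\|B_jx\|^2\le\mu\|\bar Bx\|^2\le\tfrac54\sum_j\beta^j\|B_jx\|^2. \tag{3.13}$$
*In particular, $\mu\ge3/4$.*

*Proof.* Write $B_j=D+X$, where $X$ is skew-adjoint. Separating odd and even $k$, we get
$$\|Xx\|^2\le2\sum_k\omega_k^2\big(x(k)^2+x(k+1)^2\big)\le\tfrac1{16}\langle Dx,x\rangle.$$
Take $K$ so large that $\|D\|\le1/16$. Then (3.11) holds, and the same bound holds for $\|B_j^*x\|^2$. Also $\|B_j\|\le\frac12\|D\|^{1/2}\le\frac18$.

The power series $\frac12(1-\sqrt{1-4z})=z+z^2+2z^3+5z^4+\cdots$ solves $y-y^2=z$. For $i\ge2$, its coefficient of $z^i$ is a Catalan number lying between $0$ and $4^{i-2}$. Substituting $z=B_j$, we obtain an operator $\tilde A_j$ with
$$\tilde A_j-\tilde A_j^2=B_j,\qquad\tilde A_j=B_j+B_jF_jB_j,\qquad\|F_j\|\le2.$$
Consequently,
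$$\langle\tilde A_jx,x\rangle\ge\langle Dx,x\rangle-2\|B_jx\|\|B_j^*x\|\ge\tfrac12\langle Dx,x\rangle,$$
$$\big|\langle B_jx,\tilde A_jx\rangle-\|B_jx\|^2\big|\le\tfrac14\|B_jx\|^2. \tag{3.14}$$

Let $i_*$ be the least positive integer with $1-\rho^{i_*}>\phi_1/2$. Put $s=\rho^{i_*}\kappa$ and $A_j=\tilde A_j/s$. These operators are strictly monotone. With $\xi=A_jx\ne0$, the test (3.1) becomes
$$(1-\rho^i)\big(\|\xi\|^2-\rho^i\kappa\langle A_j\xi,\xi\rangle\big)\ge\frac{\phi_1}2\|\xi\|^2.$$
It fails for $i<i_*$ by strict monotonicity. It holds for $i=i_*$ when $K$ is large, because $\|\tilde A_j\|\le\frac58\|D\|^{1/2}$.

Thus the line search returns $v^j=x-\tilde A_jx$, and $A_jv^j=B_jx/s\ne0$. Formula (3.2) gives (3.12) with
$$\mu=\frac{\sum_j\beta^j\langle B_jx,\tilde A_jx\rangle}{\|\bar Bx\|^2}.$$
Now (3.13) follows from (3.14), and $\mu\ge3/4$ follows from the convexity of $\|\cdot\|^2$. □

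**Theorem 3.7.** *Let $N\ge3$, let Assumption 2 hold, and suppose that $\sum_n(\psi_n/n)^2<\infty$. Fix $\rho,\phi_1,\zeta\in(0,1)$ and $\kappa_n^j=\kappa>0$. Then there are strictly monotone linear operators $A_1,\dots,A_N$ on $\ell^2$, a unit vector $x_1$, and weights satisfying*
$$|\alpha_n^j-1/N|\le\min\{\varepsilon_n,\,1/(2N)\}\quad\text{for all }n,j,$$
*such that Algorithm 3.1 converges weakly to the unique solution $0$, while $\|x_n\|\ge1-\zeta$ for all $n$.*

*Proof.* Take $b=3/2$, and take $K_0$ and $L_k$ from Lemma 2.6. The integer $K\ge K_0$ will be chosen large. Put
$$X_1=\sum_{k\text{ odd}}\omega_kW_k,\qquad X_2=\sum_{k\text{ even}}\omega_kW_k,\qquad X_3=-X_1-X_2,$$
and $X_j=0$ for $j>3$. Apply Lemma 3.6 to $B_j=D+X_j$.

For $x\perp e_K$ we have $\|X_1x\|^2+\|X_2x\|^2\ge\frac1{64}\langle Dx,x\rangle$. Hence, for large $K$,
$$\|B_1x\|^2+\|B_2x\|^2\ge\Big(\frac1{128}-2\|D\|\Big)\langle Dx,x\rangle\ge\frac1{256}\langle Dx,x\rangle.$$
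Set $\sigma=1/(1000N)$. By (3.11) and (3.13), if $0\ne x\perp e_K$ and all weights are at least $1/(2N)$, then
$$\chi:=\frac{\mu\|\bar Bx\|^2}{\langle Dx,x\rangle}\in[\sigma,1]. \tag{3.15}$$

We start from $x_1=e_{K+1}$ and proceed in stages $k=K+1,K+2,\dots$. Stage $k$ has $L_k$ steps. Each of them will turn the iterate through exactly $\vartheta_k=\pi/(2L_k)$ inside $V_k$. The stage therefore carries a positive multiple of $e_k$ to a positive multiple of $e_{k+1}$.

In stage $k$, we add to the uniform weights a vector of the form
$$\tau(2,-1,-1,0,\dots,0)\ \text{ if $k$ is odd},\qquad\tau(-1,2,-1,0,\dots,0)\ \text{ if $k$ is even}.$$
Then $\bar B=D+3\tau X_1$ or $\bar B=D+3\tau X_2$, respectively. In both cases $V_k$ is invariant, and $\bar B=D+3\tau\omega_kW_k$ on $V_k$.

It remains to choose $\tau$ at each step. By homogeneity, we may assume that the current point $x\in V_k$ is a unit vector. Put
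$$x^\perp=W_kx,\qquad q=\langle Dx,x\rangle,\qquad q'=\langle Dx,x^\perp\rangle.$$
Then $0<q\le\delta_k$ and $|q'|\le\delta_k$. Consider a parameter
$$u\in J_k=\big[\tan\vartheta_k,\ 2\sigma^{-1}\tan\vartheta_k\big].$$
Since $L_k\to\infty$, we have $J_k\subset(0,1]$ for large $K$. Define $\tau=\tau(u)$ by $q'+3\tau\omega_k=-q/u$. Since $u\ge\vartheta_k\ge k^{-2}$, every weight differs from $1/N$ by at most
$$2|\tau|\le\frac{2k^2\delta_k}{\omega_k}=128k^2\exp\big(-\tfrac12(3/2)^{k-1}\big)\le\exp(-e^{k/3})\le\frac1{2N}. \tag{3.16}$$
The last two inequalities hold for large $K$, because $3/2>e^{1/3}$. Thus (3.15) applies throughout $J_k$.

We have $\bar Bx=q(x-x^\perp/u)$, and so
$$x^+=\Big(1-\frac{\chi u^2}{1+u^2}\Big)x+\frac{\chi u}{1+u^2}\,x^\perp. \tag{3.17}$$
The tangent of the turning angle is
$$\frac{\chi u}{1+(1-\chi)u^2}\in\Big[\frac{\sigma u}2,\ u\Big].$$
It is continuous in $u$. It is at most $\tan\vartheta_k$ at the left endpoint of $J_k$, and at least $\tan\vartheta_k$ at the right endpoint. Hence some $u\in J_k$ gives the angle $\vartheta_k$ exactly, and we use the corresponding weights.

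If step $n$ belongs to stage $k$, then $\psi_n\le k/3$ by Lemma 2.6. So (3.16) gives $|\alpha_n^j-1/N|\le\varepsilon_n$.

By (3.17), each step of stage $k$ multiplies the norm by at least $1-u^2\ge1-C/L_k^2$, where $C$ depends only on $N$. Therefore, for large $K$,
$$\|x_n\|\ge1-C\sum_{k>K}\frac1{L_k}\ge1-\zeta\quad\text{for all }n.$$
Weak convergence to $0$ follows from Lemma 3.3. □

Combining Theorems 3.5 and 3.7, we obtain the exact condition.

**Corollary 3.8.** *Fix $N\ge3$, the parameters $\rho,\phi_1,\kappa,\bar\kappa$, and a sequence satisfying Assumption 2. The following are equivalent.*

(i) *Every sequence generated by Algorithm 3.1 converges strongly, for every problem satisfying Assumption 1 and all weights satisfying condition (i) of Theorem 3.5.*

(ii) $\displaystyle\sum_{n=1}^\infty\Big(\frac{\log\log(1/\varepsilon_n)}n\Big)^2=\infty$.

**Remark 3.9.**

(i) Constant weights are covered by Theorem 3.5. In particular, strong convergence always holds for $N=1$. This special case is in the spirit of [9–11].

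(ii) Theorem 3.7 shows that strong convergence for constant weights does not survive summable, or even exponentially small, perturbations of the weights.

(iii) In contrast to [5–8], the operators in Theorem 3.7 are linear. In contrast to [13, 14], all of them act at every step with almost equal weights.

## 4. Applications

In this section, we apply these constructions to the viscosity method, to a pair of equilibrium problems, and to common fixed point problems.

### 4.1. Viscosity Method

With $S_k=I$, $\gamma_n=0$ and the contraction $\phi=0$, the method of [1] is
$$t_{n+1}=(1-\theta_n^1)P_{E_n}t_n, \tag{4.1}$$
where $E_n$ is constructed from $t_n$ as in Algorithm 3.1.

**Theorem 4.1.** *Take the operators, parameters and weights of Theorem 3.7, and let $t_1=x_1$. For every sequence $\{\theta_n^1\}\subset[0,1)$, the iterates (4.1) satisfy*
$$(1-\zeta)\prod_{i<n}(1-\theta_i^1)\le\|t_n\|\le\prod_{i<n}(1-\theta_i^1).$$
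*They converge strongly if and only if $\sum_n\theta_n^1=\infty$.*

*Proof.* Steps 1–3 commute with positive scalings, so $t_n=\prod_{i<n}(1-\theta_i^1)\,x_n$. The bounds follow from $1-\zeta\le\|x_n\|\le1$. Since $t_n\rightharpoonup0$, the only possible strong limit is $0$. □

Thus the hypothesis $\sum\theta_n^1=\infty$ of [1] cannot be weakened, even for linear problems with a unique solution and exponentially convergent weights.

### 4.2. Two Equilibrium Problems

With $N=2$ there is only one free weight, and we use a different argument. Fix $\nu\in(0,1/2)$. Choose $\gamma$ and $b$ with
$$\frac{\nu}{1-\nu}<\gamma<1,\qquad1<b<\frac2{1+\gamma}.$$
With the notation preceding Lemma 3.6, put $\tau_k=\omega_k^\gamma$ and
$$B(\tau)=D-\sum_{k\ge K}(\tau-\tau_{k+1})\omega_kW_k,\qquad B_1=B(\tfrac12),\qquad B_2=B(-\tfrac12).$$
For large $K$ and $|\tau|\le1/2$, these operators are admissible, and
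$$(\tfrac12+\tau)B_1+(\tfrac12-\tau)B_2=B(\tau).$$

**Lemma 4.2.** *Let $\zeta\in(0,1)$ and let $K$ be sufficiently large. Suppose that a rule assigns to each $x\ne0$ and each $\tau\in(0,1/6]$ a point $x^+=x-\mu B(\tau)x$, where*
$$\mu\ge3/4,\qquad\|x^+\|^2+\|x^+-x\|^2\le\|x\|^2.$$
*Then there is a nonincreasing sequence of parameters $0<\tau^{(n)}\le\min\{n^{-\nu},1/6\}$ for which the resulting iteration, started at $x_1=e_{K+1}$, satisfies $\|x_n\|\ge1-\zeta$ for all $n$.*

*Proof.* Put
$$a_k=(\tau_k-\tau_{k+1})\omega_k,\qquad\eta_k=\frac{\delta_k+\tau_k\omega_{k+1}}{a_k},\qquad C_0=17e^{17}.$$
For large $K$ we have $\tau_K\le1/6$ and $a_k\ge\frac12\omega_k^{1+\gamma}$. Hence
$$\eta_k\le128\,\omega_k^{2/b-1-\gamma}+2\,\omega_k^{b-1}.$$
Both exponents are positive, so we may assume that $C_0\sum_{k>K}\eta_k\le\min\{\zeta,1/4\}$.

In stage $k>K$ we use the parameter $\tau_k$. We show by induction that stage $k$ begins at an index $m$ with
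$$|x_m(k)|\ge1-C_0\sum_{K<p<k}\eta_p. \tag{4.2}$$
This is clear for $k=K+1$. Assume it for $k$, and put $z_n=x_n(k)+\mathrm i\,x_n(k+1)\in\mathbb C$.

The coefficient of $W_{k-1}$ in $B(\tau_k)$ is zero, and $\|x_n\|\le1$. Therefore, during the stage,
$$z_{n+1}=(1+\mathrm i\,y_n)z_n+y_nr_n,\qquad y_n=\mu_na_k\ge\tfrac34a_k,\qquad|r_n|\le\eta_k. \tag{4.3}$$
Define $\tilde z_m=z_m$ and $\tilde z_{n+1}=(1+\mathrm i\,y_n)\tilde z_n$. The modulus of $\tilde z_n$ is nondecreasing. End the stage at the first $n>m$ with $\operatorname{Re}\tilde z_n\cdot\operatorname{Re}\tilde z_m\le0$.

We claim that, up to and including this final index,
$$y_p\le4\ \ (m\le p<n),\qquad\sum_{m\le p<n}y_p\le17,\qquad|z_n-\tilde z_n|\le C_0\eta_k. \tag{4.4}$$
This is trivial for $n=m$. Suppose that it holds at an index $n$ at which the stage has not ended. Then $|z_n|\ge\frac34-\frac14=\frac12$. Since $|z_{n+1}-z_n|\le1$ and $\eta_k\le1/4$, formula (4.3) gives $y_n\le4$.

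The points $\tilde z_m,\dots,\tilde z_n$ lie in one open half plane, and each step turns by less than $\pi/2$. Hence $\sum_{m\le p<n}\arctan y_p<\pi$. As $\arctan y\ge y/4$ on $[0,4]$, we get
$$\sum_{m\le p\le n}y_p\le4\pi+4<17.$$
Finally, (4.3) gives
$$|z_{n+1}-\tilde z_{n+1}|\le\eta_k\Big(\sum_{m\le p\le n}y_p\Big)\prod_{m\le p\le n}(1+y_p)\le C_0\eta_k.$$
This proves (4.4). In particular, the stage ends after at most $23/a_k$ steps.

Let $n$ be the final index. Write $\pm\tilde z_{n-1}=\xi_1+\mathrm i\,\xi_2$ with $\xi_1>0$. The stopping rule says that $\xi_1-y_{n-1}\xi_2\le0$. Hence $\xi_2>0$ and
$$|\operatorname{Im}\tilde z_n|=\xi_2+y_{n-1}\xi_1\ge\frac{\xi_1^2+\xi_2^2}{\xi_2}\ge|\tilde z_{n-1}|\ge|x_m(k)|.$$
Together with (4.4), this gives (4.2) for $k+1$. Since $\|x_n\|$ is nonincreasing, it follows that $\|x_n\|\ge1-\zeta$ for all $n$.

If step $n$ belongs to stage $k$ and $K$ is large, then
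$$n\le46\sum_{K<p\le k}\omega_p^{-1-\gamma}\le100\,\omega_k^{-1-\gamma}.$$
Since $\gamma>\nu(1+\gamma)$, we obtain $n^\nu\tau_k\le1$ for large $K$. □

**Theorem 4.3.** *Let $0<\nu<1/2$, and fix $\rho,\phi_1,\zeta\in(0,1)$ and $\kappa_n^j=\kappa>0$. There are two strictly monotone linear operators on $\ell^2$, a unit vector $x_1$, and weights with $\{\alpha_n^1\}$ nonincreasing and*
$$0<\alpha_n^1-\tfrac12\le\min\{n^{-\nu},\tfrac16\},$$
*such that Algorithm 3.1 converges weakly to $0$ and $\|x_n\|\ge1-\zeta$ for all $n$.*

*Proof.* Apply Lemma 3.6 to $B_1$ and $B_2$. By (3.12) and (3.4), a step with the weights $\frac12+\tau$ and $\frac12-\tau$ is a rule of the kind required in Lemma 4.2. Weak convergence follows from Lemma 3.3. □

We have not determined whether Corollary 3.8 also holds for $N=2$.

### 4.3. Common Fixed Point Problem

Let $S_1,\dots,S_M$ be linear and firmly nonexpansive. For probability vectors $(\beta_n^k)$, consider
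$$x_{n+1}=\sum_{k=1}^M\beta_n^kS_kx_n. \tag{4.5}$$
For $M=2$, this is Step 4 of [1] for the nonexpansive mappings $2S_k-I$, with $\theta_n^1=0$, $\theta_n^2=1/2$ and $\theta_n^3=\beta_n^1$.

**Theorem 4.4.**

(i) *Suppose that $\sum_n|\beta_n^k-\beta^k|^2<\infty$ for every $k$, where all $\beta^k>0$. Then (4.5) converges strongly to $P_Fx_1$, where $F=\bigcap_k\operatorname{Fix}S_k$.*

(ii) *Let $0<\nu<1/2$ and $\zeta\in(0,1)$. There are linear firmly nonexpansive mappings $S_1,S_2$ on $\ell^2$ with $\operatorname{Fix}S_k=\{0\}$, a unit vector $x_1$, and weights with $\{\beta_n^1\}$ nonincreasing and*
$$0<\beta_n^1-\tfrac12\le\min\{n^{-\nu},\tfrac16\},$$
*such that (4.5) converges weakly to $0$ and $\|x_n\|\ge1-\zeta$ for all $n$.*

*Proof.* Convexity of $\|\cdot\|^2$ gives
$$\|x_{n+1}\|^2\le\|x_n\|^2-\sum_k\beta_n^k\|x_n-S_kx_n\|^2.$$
In both parts the weights have positive limits. Hence
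$$\sum_n\|x_n-S_kx_n\|^2<\infty\quad\text{for every }k. \tag{4.6}$$

(i) The mapping $S=\sum_k\beta^kS_k$ is firmly nonexpansive, and the same convexity inequality shows that $\operatorname{Fix}S=F$. We have
$$\|x_{n+1}-Sx_n\|\le\sum_k|\beta_n^k-\beta^k|\,\|x_n-S_kx_n\|.$$
The right side is summable by (4.6) and the Cauchy–Schwarz inequality. Lemma 2.2, applied to $I-S_k$, shows that $P_Fx_m=P_Fx_1$ for all $m$. By Lemma 2.5,
$$\limsup_n\|x_n-P_Fx_1\|\le\sum_{n\ge m}\|x_{n+1}-Sx_n\|.$$
Now let $m\to\infty$.

(ii) Put $S_k=I-B_k$, with $B_1,B_2$ as in Section 4.2. By (3.11), $I-B(\tau)$ is firmly nonexpansive and has only the fixed point $0$ whenever $|\tau|\le1/2$. Apply Lemma 4.2 with $\mu=1$. By (4.6), every weak cluster point of $\{x_n\}$ is $0$. □

**Remark 4.5.** Part (ii) shows that the theorem of Bauschke and Gao [10] on variable relaxations of one linear mapping does not extend to variable convex combinations of two. This is so even when the weights are monotone and lie in $[1/3,2/3]$. Part (i) is an elementary consequence of [9], and it shows that (ii) is false for every $\nu>1/2$. We leave the case $\nu=1/2$ open.

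## 5. Examples

In this section, we evaluate the preceding conditions for specific rates. No numerical computation is involved.

**Example 5.1.** Suppose that the weights are within $\varepsilon_n$ of a positive probability vector. In Table 1, each $\varepsilon_n$ is replaced by $1/3$ when it exceeds $1/3$. "Converges" means strong convergence for all linear data and all such weights. "Can fail" means that some choice of data and weights gives weak but not strong convergence.

| $\varepsilon_n$ | Algorithm 3.1, $N\ge3$ | Iteration (4.5), $M=2$ |
|---|---|---|
| $n^{-\nu}$, $0<\nu<1/2$ | can fail | can fail |
| $n^{-\nu}$, $\nu>1/2$ | can fail | converges |
| $e^{-n}$ | can fail | converges |
| $\exp(-\exp(n^\nu))$, $0<\nu<1/2$ | can fail | converges |
| $\exp(-\exp(n^\nu))$, $\nu\ge1/2$ | converges | converges |

TABLE 1. Consequences of Corollary 3.8 and Theorem 4.4.

**Example 5.2.** Let $\{\varepsilon_n\}$ satisfy Assumption 2, with
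$$\varepsilon_n=\exp\Big(-\exp\frac{\sqrt n}{(\log n)^p}\Big)\quad\text{for large }n.$$
The terms of the series in Corollary 3.8 are eventually $1/\big(n(\log n)^{2p}\big)$. Hence, for $N\ge3$, this rate guarantees strong convergence if and only if $p\le1/2$.

## References

[1] Chugh, R., Batra, C., Kumar, R., Rehman, H.U.: Strong convergence theorem for solving finite families of equilibrium problems and demicontractive operators with applications. Manuscript submitted to Rocky Mountain J. Math. (2023)

[2] Iusem, A.N., Svaiter, B.F.: A variant of Korpelevich's method for variational inequalities with a new search strategy. Optimization **42**, 309–321 (1997)

[3] Pierra, G.: Decomposition through formalization in a product space. Math. Program. **28**, 96–115 (1984)

[4] Kiwiel, K.C.: Block-iterative surrogate projection methods for convex feasibility problems. Linear Algebra Appl. **215**, 225–259 (1995)

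[5] Genel, A., Lindenstrauss, J.: An example concerning fixed points. Israel J. Math. **22**, 81–86 (1975)

[6] Güler, O.: On the convergence of the proximal point algorithm for convex minimization. SIAM J. Control Optim. **29**, 403–419 (1991)

[7] Hundal, H.: An alternating projection that does not converge in norm. Nonlinear Anal. **57**, 35–61 (2004)

[8] Bauschke, H.H., Tung, T.T.: Cesàro means of firmly nonexpansive iterates need not converge strongly. arXiv:2605.25491 (2026)

[9] Baillon, J.B., Bruck, R.E., Reich, S.: On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces. Houston J. Math. **4**, 1–9 (1978)

[10] Bauschke, H.H., Gao, Y.: On a result by Baillon, Bruck, and Reich. arXiv:2404.04402 (2024)

[11] Bauschke, H.H., Deutsch, F., Hundal, H., Park, S.-H.: Accelerating the convergence of the method of alternating projections. Trans. Amer. Math. Soc. **355**, 3433–3461 (2003)

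[12] Sakai, M.: Strong convergence of infinite products of orthogonal projections in Hilbert space. Appl. Anal. **59**, 109–120 (1995)

[13] Kopecká, E., Müller, V.: A product of three projections. Studia Math. **223**, 175–186 (2014)

[14] Kopecká, E., Paszkiewicz, A.: Strange products of projections. Israel J. Math. **219**, 271–286 (2017)

[15] Hardy, G.H., Littlewood, J.E., Pólya, G.: Inequalities, 2nd edn. Cambridge University Press (1952)

[16] Peypouquet, J., Sorin, S.: Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time. J. Convex Anal. **17**, 1113–1163 (2010)
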